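# Graded Fountains – Order-Optimal 0/1 Measurement of Signals of Unknown Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sudocodes recover a $K$-sparse signal $x\in\mathbb R^N$ from $O(K\log N)$ sums of subsets of its entries, provided that the encoder knows $K$ and the non-zero entries have distinct subset sums. We remove both provisos and reduce the number of sums to the optimal order. For fixed $\gamma>0$ and large $N$, we construct from a public random seed one distribution on subsets that serves every $K\ge2$. Any fixed $K$-sparse real signal is recovered exactly, with high probability, from the noiseless sums over $O(K\log N/\log K)$ independently sampled subsets. Neither the encoder nor the receiver is told $K$, and decoding takes $O(K^7N^\gamma)$ exact arithmetic operations. Once $K$ exceeds a constant power of $\log N$, the number of sums is at most $(2+\gamma)K\log N/\log K+O(K)$. For such $K$ with $K=N^{o(1)}$, no non-adaptive 0/1 scheme improves on the constant 2, even with known $K$ and unlimited computation.**

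## I. Introduction

In this paper we study a digital fountain for sparse signals. One or more encoders hold a signal $x\in\mathbb R^N$ with at most $K$ non-zero entries. Each encoder repeatedly draws a row $\phi\in\{0,1\}^N$ from a fixed distribution and transmits the sum $\langle\phi,x\rangle$. A receiver collects whichever packets reach it, until it can reconstruct $x$. Because the rows are independent and identically distributed (iid), the encoders need no coordination beyond the common distribution. Losses that are independent of the packet contents cause only delay.

This application was proposed by Sarvotham, Baron, and Baraniuk when they introduced sudocodes [1]. Their construction has three limitations. It requires distinct subset sums, which excludes even binary signals. Its row weight must be tuned to $N/K$, and [1] lists unknown $K$ as a direction for further work. Finally, it takes $O(K\log N)$ measurements, whereas $O(K\log N/\log K)$ subset sums determine $x$ [10].

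We show that one fountain overcomes all three limitations. Fix $\gamma>0$ and let $N$ be large. For every $K\ge2$ and every fixed $K$-sparse real signal, our receiver stops by itself and outputs $x$, with high probability, after $O(K\log N/\log K)$ noiseless packets. If $K\ge(\log N)^C$, where $C$ depends only on $\gamma$, then it needs at most
$$(2+\gamma)\frac{K\log N}{\log K}+CK$$
packets (Theorem 2). The order is optimal for all $K$. The leading constant is optimal, up to $\gamma$, when in addition $K=N^{o(1)}$ (Corollary 1). In that range, iid rows, ignorance of $K$, and polynomial-time decoding together cost an arbitrarily small fraction of the rate. Table I compares the result with earlier schemes.

**TABLE I.** Non-adaptive recovery from subset sums.

| Scheme | Non-zero values | Encoder uses $K$ | Measurements | Decoding |
|---|---|---|---|---|
| Sudocodes [1] | distinct subset sums | yes | $O(K\log N)$ | $O(K\log K\log N)$ |
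| Bernoulli rows [14, 15] | arbitrary | no | $O(K\log N)$ | polynomial in $N$ |
| Bshouty–Mazzawi [10] | arbitrary | yes | $O(K\log N/\log K)$ | exhaustive |
| Hahn-Klimroth–Müller [13] | bounded positive integers | yes | $O(K)$ for $K=N^\theta$ | polynomial in $N$ |
| This paper | arbitrary | no | $O(K\log N/\log K)$ | $O(K^7N^\gamma)$ |

The main idea is to *grade* the coordinates. Each coordinate receives a random level out of $L$. Each row chooses a random starting level and includes the coordinates from that level upward with geometrically decreasing probability. Once the rows are rescaled, every coefficient appears multiplied by a gain that is exponential in its level. The rescaled magnitudes are therefore spread out, whatever the signal.

As a result, the strongest unresolved coefficient competes with only about $K/L$ others, and it is visible in about $(M/L)\log K$ of the $M$ rows. Its signal-to-noise ratio is about $M\log K/K$, and a ratio of $2\log N$ identifies it. Resolving it exposes the next coefficient, which sustains an avalanche. The number of levels cancels in this calculation, so one distribution serves a very wide range of $K$.

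## II. Related work

Sudo-decoding is a form of the verification decoding of Luby and Mitzenmacher [3]. Zhang and Pfister [4] showed that verification attains a constant oversampling ratio for linear sparsity, on graphs matched to the sparsity rate. With non-binary weights, $O(K)$ measurements and very fast decoding are possible [5, 6]. Fountain codes were developed for erasure channels [2]. Rateless set reconciliation [7] handles an unknown number of differences, using an ordered stream of symbols that carry whole keys and checksums.

Recovery from subset sums is also known as coin weighing or quantitative group testing. The lower bound is due to Erdős and Rényi [8] and Djackov [9]. Bshouty and Mazzawi [10] proved that 0/1 matrices with $O(K\log N/\log K)$ rows can distinguish all $K$-sparse real vectors, but gave no polynomial-time decoder. Efficient adaptive algorithms attain this order [11, 12].

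The closest efficient non-adaptive scheme is that of Hahn-Klimroth and Müller [13]. It treats bounded non-negative integer entries and known $K=N^\theta$. For binary signals it uses $(8+\delta)\frac{1+\sqrt\theta}{1-\sqrt\theta}\frac{1-\theta}{\theta}K$ pools.

Malioutov, Sanghavi, and Willsky [14] considered iid rows and unknown $K$, and we use their method of stopping by checking a candidate against further measurements. For their Bernoulli rows, the known polynomial-time guarantees in the sparse regime have order $K\log(N/K)$; see also [16]. We know of no earlier distribution on 0/1 rows, independent of $K$, for which efficient decoding gains the factor $\log K$.

Several of our tools are borrowed. Exponential power profiles with successive decoding appear in sparse superposition codes [17] and ranked support detection [18]. The band structure of our rows is a form of spatial coupling [13, 19]. We exclude false indices by the argument of Tropp and Gilbert [15]. Searching over index prefixes is standard in sketching [20].

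## III. Graded fountains

### A. Setup

Logarithms are natural unless a base is shown, and vector norms are Euclidean. A *fountain* consists of a public random seed and, given the seed, a distribution on 0/1 rows. A *packet* is an independent row $\phi$ together with $\langle\phi,x\rangle$. The signal is fixed before the seed and rows are drawn, and $S$ denotes its support.

The receiver can look up in unit time any symbol of the seed and any random choice behind a received row. Exact arithmetic operations, comparisons, and square roots also take unit time.

### B. Encoding

Fix $\epsilon\le1/100$ with $1/\epsilon$ a positive integer. Given a positive integer $H$, put
$$L=H/\epsilon,\qquad q=e^{-\epsilon},\qquad p_d=\epsilon q^d\quad(d\ge0).$$
The *graded fountain with parameter $H$* is defined on any finite index set. Its seed gives each index $i$ an independent uniform *level* $t_i\in\{1,\dots,L\}$. There are three kinds of rows.

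**Total row** (probability $\epsilon$): Choose a uniform level and include all of its indices.

**Value row** (probability $\epsilon$): Choose a uniform level and include each of its indices independently with probability $1/2$.

**Location row** (probability $1-2\epsilon$): Choose a uniform *anchor* $u\in\{1-H,\dots,L\}$. Include each index $i$ with $t_i\ge u$ independently with probability $p_{t_i-u}$.

### C. Decoding

For now, the decoder is given a bound $K\ge|S|$ and a fixed list $\mathcal C\supseteq S$ of at most $n$ candidate indices, where $n\ge K^2$. Section IV-D supplies both. We assume
$$\max\{K_0,L^{4/\epsilon}\}\le K\le e^{\epsilon H},\tag{1}$$
and set
$$h=\left\lfloor\frac{(1-\epsilon)\log K}{\epsilon}\right\rfloor,\qquad \Lambda=(1+\epsilon)\log n+C_0\log K,$$
$$m=\left\lceil\frac{(2+50\epsilon)K\Lambda}{L\log K}\right\rceil,\qquad m_0=\lceil\epsilon m\rceil,\qquad \kappa=\epsilon^{-5}.$$
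Throughout, $c$ denotes positive constants that depend only on $\epsilon$. We choose $C_0\ge2$ large in terms of these, and then choose $K_0$ large.

The decoder uses one total row and $m_0$ value rows per level, and $m$ location rows per anchor. It takes the first ones to arrive. Doubling the value rows of level $t$ and subtracting the total row gives a matrix $A_t$ of independent random signs. Its column at index $i$ is $a_i$. We write $z^{(t)}$ for the restriction of a vector $z$ to level $t$.

For an anchor $u$, let $I_u$ be the *window* of levels in $[u,u+2h)$. For a level $t$, let $J_t$ be the set of $hm$ location rows with anchors in $(t-h,t]$. These anchors exist because $h\le H$. If row $j$ has anchor $u\le t_i$, define
$$\xi_{ji}=\frac{\phi_{ji}-p_{t_i-u}}{\sqrt{p_{t_i-u}}}.$$
Given the levels, these variables are independent, with mean zero and variance in $[1-\epsilon,1]$.

The decoder maintains a set $F$ of resolved indices, initially empty, and repeats the following round.

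**Step 1: Fit.** Choose $\hat x$ supported on $F$ to minimize $\|A_t(x-\hat x)^{(t)}\|$ for each $t$, taking the minimum-norm solution. Put $v=x-\hat x$ and $r_t=A_tv^{(t)}$. If every $r_t$ vanishes, output $\hat x$. Otherwise compute, for each anchor $u$,
$$\widehat W_u=\sum_{t\in I_u}\frac{q^t\|r_t\|^2}{(1-\epsilon)m_0},\qquad\text{and put}\quad V=\max_u\widehat W_u .$$

**Step 2: Value test.** An index $i\in\mathcal C\setminus F$ passes if $\langle a_i,r_{t_i}\rangle^2>2\Lambda\|r_{t_i}\|^2$.

**Step 3: Location test.** The total rows reveal $\sigma_t=\sum_{i:t_i=t}v_i$. For each location row $j$, with anchor $u$, compute
$$\rho_j=\frac{\langle\phi_j,v\rangle-\sum_{t\in I_u}p_{t-u}\sigma_t}{\sqrt{\epsilon q^{-u}V}} .$$
Let $\psi$ clip its argument to $[-\kappa,\kappa]$, and put
$$Z_i=\sum_{j\in J_{t_i}}\xi_{ji}\psi(\rho_j),\qquad Q_t=\sum_{j\in J_t}\psi(\rho_j)^2 .$$
An index $i\in\mathcal C\setminus F$ passes if $Q_{t_i}\le(1+\epsilon)hm$ and $|Z_i|>T$, where $T^2=2(1+2\epsilon)hm\Lambda$.

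**Step 4: Avalanche.** Add to $F$ every index that passes either test. Abort if none passes or if $|F|>K$.

Clipping is needed because the encoder does not know $K$ and so cannot stop a row at the end of its window. A row occasionally picks up a coefficient from a distant level, and that coefficient may be arbitrarily large.

## IV. Analysis of decoding

Assumption (1) gives $L\log K\le\epsilon^2L^2\le\epsilon^2K^{\epsilon/2}$. Consequently,
$$K/L\ge K^{3/4},\qquad m\ge 2C_0K/L,\qquad m\ge2\epsilon^{-2}K^{1-\epsilon/2}\Lambda .\tag{2}$$
Since $q^h\ge K^{-1+\epsilon}$, we also have
$$\xi_{ji}^2\le K^{1-\epsilon}/\epsilon\qquad\text{for } j\in J_{t_i}.\tag{3}$$
We condition on the kind of each row and on its chosen level or anchor. In the two lemmas that follow, we assume that the required numbers of rows have arrived.

### A. Levels and value rows

Write $\tilde z_i=q^{t_i/2}z_i$ for the rescaled version of a vector $z$. Let $S_t$ be the part of $S$ at level $t$. Let $G_t$ be the Gram matrix of the columns $a_i/\sqrt{m_0}$, $i\in S_t$.

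**Lemma 1:** Except with probability $(K+3)Le^{-cK/L}$, the following hold.

(a) $|S_t|\le2K/L$ for every $t$.

(b) For every $\tau>0$,
$$\sum_{i\in S:\ \tilde x_i^2\le\tau}\tilde x_i^2\le D\tau,\qquad\text{where } D=\frac{(1+3\epsilon)K}{\epsilon L}.$$

(c) $\|G_t-I\|\le\epsilon$ in operator norm for every $t$.

*Proof:* Part (a) follows from the Chernoff bound.

For (b), fix $\tau$. The variables $\tau^{-1}\tilde x_i^2\,\mathbf 1\{\tilde x_i^2\le\tau\}$ are independent and lie in $[0,1]$. Summing a geometric series bounds the mean of each by $1/(L(1-q))\le(1+\epsilon)/(\epsilon L)$. By the Chernoff bound, their sum exceeds $D$ with probability at most $e^{-cK/L}$. The left side of (b) can jump only at the values $q^tx_i^2$, so a union bound over these at most $KL$ values suffices.

For (c) we use the following consequence of [21, Theorem 5.39]. There is an absolute constant $c'>0$ such that an $m_0\times k$ random sign matrix $A$ with $k\le c'\epsilon^2m_0$ satisfies $\|A^TA/m_0-I\|\le\epsilon$, except with probability $2e^{-c'\epsilon^2m_0}$. By (a) and (2), this applies to every level when $C_0$ is large. □

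Assume these properties, and consider a round with $F\subseteq S$. Then $v$ is supported on $S$, and $v_i=x_i$ outside $F$. The normal equations say that $G_tv^{(t)}$ vanishes on $F$. Thus (c) gives
$$\|v_F^{(t)}\|\le\epsilon\|v^{(t)}\|.\tag{4}$$
Define the true window energy $W_u=\sum_{i:t_i\in I_u}\tilde v_i^2$. By (c) again,
$$(1-2\epsilon)\widehat W_u\le W_u\le\widehat W_u\le V.\tag{5}$$

If $F=S$, then $v=0$ by (4), and the decoder outputs $x$. If $F\ne S$, then $v\neq0$ and $V>0$. In that case let $u^*$ be the first anchor with $\widehat W_{u^*}=V$, and put $w_i=\tilde v_i/\sqrt V$. The *mass* of a set of indices is the sum of $w_i^2$ over it. Call an index $i\in S\setminus F$ with $t_i\in I_{u^*}$

- *heavy* if $w_i^2>K^{-1+\epsilon/2}$;
- *medium* if $(1-5\epsilon)/D<w_i^2\le K^{-1+\epsilon/2}$.

By (5), the window $I_{u^*}$ has mass between $1-2\epsilon$ and $1$. Its resolved indices have mass at most $\epsilon$, by (4). Its unresolved indices with $w_i^2\le(1-5\epsilon)/D$ have mass at most $1-5\epsilon$, by (b). This leaves mass at least $2\epsilon$, so
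$$\text{the heavy indices or the medium indices have mass at least }\epsilon.\tag{6}$$

### B. Location rows

The set $F$ depends on the location rows, which are reused in every round. We therefore need a statement that holds for all $F$ at once.

**Lemma 2:** Fix levels and value rows satisfying Lemma 1. Except with probability $e^{-K/L}$ over the location rows, the following holds for every $F\subsetneq S$. If the medium indices have mass at least $\epsilon$, then one of them passes the location test.

*Proof:* Let $B$ be the set of medium indices and $\mu\in[\epsilon,1]$ its mass. Only the rows in $J=\bigcup_{t\in I_{u^*}}J_t$ matter. There are at most $3hm$ of them, and their windows lie in the range of levels $[u^*-h,u^*+4h)$.

The *configuration* of $F$ consists of $u^*$ and the part of $F$ in this range. Step 1 treats each level separately. Hence the configuration determines $V$, $B$, and every $w_i$ in the range, without reference to the location rows. By Lemma 1(a), there are at most $2L\cdot2^{10hK/L}$ configurations. Fix one that arises from some $F$ with $\mu\ge\epsilon$.

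For a row $j\in J$ with anchor $u$, define
$$\rho_j^0=\sum_{i\in S:\ t_i\in I_u}w_i\xi_{ji},\qquad X_j=\sum_{i\in B:\ j\in J_{t_i}}w_i\xi_{ji}.$$
Let $\beta_j$ indicate that row $j$ includes an element of $S$ of level at least $u+2h$. This indicator is independent of $(\rho_j^0,X_j)$, and
$$\mathbb E\beta_j\le Kp_{2h}\le K^{-1/2}.$$
When $\beta_j=0$ we have $\rho_j=\rho_j^0$. Therefore every $F$ with the given configuration satisfies
$$\sum_{i\in B}w_iZ_i=\sum_{j\in J}X_j\psi(\rho_j)\ge\sum_{j\in J}Y_j,\qquad Y_j:=X_j\psi(\rho_j^0)-2\kappa|X_j|\beta_j,\tag{7}$$
and, for $t\in I_{u^*}$,
$$Q_t\le\sum_{j\in J_t}\big(\psi(\rho_j^0)^2+\kappa^2\beta_j\big).\tag{8}$$
The right sides depend on $F$ only through its configuration, and each is a sum of independent terms.

By (5), $\mathbb E(\rho_j^0)^2\le1$. The terms in (8) thus lie in $[0,2\kappa^2]$ and have mean at most $1+\epsilon/2$ for large $K$. By Hoeffding's inequality, the right side of (8) is at most $(1+\epsilon)hm$ for all $t\in I_{u^*}$, except with probability $2he^{-chm}$.

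We turn to (7). By (3) and the definition of medium, each summand of $X_j$ has square at most $K^{-\epsilon/2}/\epsilon\le1$. The summands are independent and centered, with total variance at most 1. It follows that $\mathbb EX_j^4\le4$. Using $e^z\le1+z+z^2$ for $|z|\le1$, it also follows that $\mathbb Ee^{|X_j|}\le2e$.

Each $i\in B$ occurs in exactly $hm$ of the sums $X_j$, so
$$\sum_{j\in J}\mathbb E[X_j\rho_j^0]\ge(1-\epsilon)hm\mu.$$
The inequalities of Hölder and Chebyshev bound the effect of clipping:
$$\mathbb E\big|X_j\big(\rho_j^0-\psi(\rho_j^0)\big)\big|\le(\mathbb EX_j^4)^{1/4}\big(\mathbb E(\rho_j^0)^2\big)^{1/2}\Pr(|\rho_j^0|>\kappa)^{1/4}\le\sqrt{2/\kappa}\le\epsilon^2/6 .$$
Also $\mathbb E[2\kappa|X_j|\beta_j]\le2\kappa K^{-1/2}\le\epsilon^2/6$. Summing over at most $3hm$ rows gives
$$\sum_{j\in J}\mathbb EY_j\ge(1-\epsilon)hm\mu-\epsilon^2hm.$$
Since $|Y_j|\le3\kappa|X_j|$, the $Y_j$ are sub-exponential with a bound that depends only on $\epsilon$. By Bernstein's inequality, their sum falls more than $\epsilon^2hm$ below its mean with probability at most $e^{-chm}$. Outside this event, $\mu\ge\epsilon$ yields
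$$\sum_{i\in B}w_iZ_i\ge(1-3\epsilon)hm\sum_{i\in B}w_i^2 .\tag{9}$$

The failure probability, summed over all configurations, is at most
$$2L(2h+1)\,2^{10hK/L}e^{-chm}.$$
By (2), this is at most $e^{-K/L}$ when $C_0$ and $K_0$ are large.

Finally, (9) implies that some $i\in B$ has $|Z_i|\ge(1-3\epsilon)hm|w_i|$. Since $w_i^2>(1-5\epsilon)/D$ and $h\ge(1-2\epsilon)\epsilon^{-1}\log K$,
$$\frac{Z_i^2}{T^2}>(1+25\epsilon)\frac{(1-3\epsilon)^2(1-5\epsilon)(1-2\epsilon)}{(1+2\epsilon)(1+3\epsilon)}\ge(1+25\epsilon)(1-18\epsilon)\ge1 .$$
This index passes the location test. □

### C. Number of measurements

**Theorem 1:** Assume (1). Let $x$ have at most $K$ non-zero entries, all in a fixed list of at most $n$ candidates, where $n\ge K^2$. There is a constant $C_1=C_1(\epsilon)$ such that, given
$$\left\lceil(2+70\epsilon)\frac{K\log n}{\log K}+C_1K\right\rceil$$
packets of the graded fountain, the decoder outputs $x$ except with probability $n^{-\epsilon}+e^{-\sqrt K}$. On every input it uses $O(nK^2\log n)$ operations.

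*Proof:* For large $C_1$ the number of packets is at least $(1+6\epsilon)Lm$. Each of the at most $4L$ classes of rows then has expected size at least $\epsilon m$ and at least $1+2\epsilon$ times the number required. By the Chernoff bound, all required rows arrive except with probability $4Le^{-cm}$.

As in [15], consider the *restricted run*, in which only indices of $S$ are tested. We show that it reaches $F=S$, and then that the actual run coincides with it.

**Progress:** Assume the conclusions of Lemmas 1 and 2, and let $F\subsetneq S$. If the medium indices have mass at least $\epsilon$, then Lemma 2 supplies an index that passes.

Otherwise, by (6), the heavy indices have mass at least $\epsilon$. The window has mass at most 1, so some level $t\in I_{u^*}$ has a non-empty set $B$ of heavy indices with $\|v_B\|^2\ge\epsilon\|v^{(t)}\|^2$. Then
$$\|(G_t-I)v^{(t)}\|\le\epsilon\|v^{(t)}\|\le\|v_B\|/2,$$
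so some $i\in B$ has $|(G_tv^{(t)})_i|\ge|v_i|/2$. Now $\langle a_i,r_t\rangle=m_0(G_tv^{(t)})_i$, and $\|r_t\|^2\le2m_0\|v^{(t)}\|^2\le2m_0q^{-t}V$. By (2),
$$\frac{\langle a_i,r_t\rangle^2}{\|r_t\|^2}\ge\frac{m_0w_i^2}{8}>\frac{\epsilon mK^{-1+\epsilon/2}}{8}\ge\frac{\Lambda}{4\epsilon}>2\Lambda .$$
Thus $i$ passes the value test. Every round with $F\neq S$ enlarges $F$, so the restricted run outputs $x$.

**No false indices:** Condition on all levels and on the columns indexed by $S$. This determines the restricted run, which has at most $K+1$ rounds, and all of its values $r_t$ and $\rho_j$. The column of an index $i\notin S$ is independent of these data.

In a given round, Hoeffding's inequality shows that $i$ would pass the value test with probability at most $2e^{-\Lambda}$. For the location test we may assume $Q_{t_i}\le(1+\epsilon)hm$. Then $Z_i$ is a sum of independent centered terms with total variance at most $(1+\epsilon)hm$. By (3), each term is bounded by $\zeta=\kappa(K^{1-\epsilon}/\epsilon)^{1/2}$. By (2),
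$$\left(\frac{\zeta T}{hm}\right)^2\le\frac{3\zeta^2\Lambda}{m}\le2\kappa^2\epsilon K^{-\epsilon/2}\le\epsilon^2$$
for large $K$. Bernstein's inequality gives
$$\Pr(|Z_i|>T)\le2\exp\left(-\frac{T^2}{2(1+\epsilon)hm+2\zeta T/3}\right)\le2e^{-\Lambda}.$$
Hence no false index passes in any round, except with probability $4(K+1)ne^{-\Lambda}\le n^{-\epsilon}$. When none passes, the two runs coincide by induction. Since $K/L\ge K^{3/4}$, the other failure probabilities sum to at most $e^{-\sqrt K}$.

**Cost:** There are $O(K\log n)$ rows and at most $K+1$ rounds. A round costs $O(K^2+n)=O(n)$ operations per row. □

### D. Unknown sparsity and computational complexity

It remains to cover small $K$, to avoid scanning all $N$ indices, and to let the receiver stop without knowing $K$.

For very small $K$ we use the *plain fountain*, whose rows have independent uniform 0/1 entries. The next lemma follows from a standard argument that goes back to Komlós [23].

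**Lemma 3:** Let $2\le K\le n$, with $n$ larger than an absolute constant, and let $M=\lceil40K\log n/\log K\rceil$. Except with probability $1/n$, every set of at most $2K$ columns of a uniform $M\times n$ 0/1 matrix is linearly independent.

*Proof:* A minimal dependent set of $k\le2K$ columns has a kernel vector with no zero entry. Some $k-1$ rows determine this vector up to scale. Fix the columns and condition on these rows. By Erdős's form of the Littlewood–Offord lemma [22], each other row annihilates the vector with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$.

We have $4K\le M\le n^2$, and concavity gives $\log(k+1)\ge k\log K/(2K)$. The failure probability is therefore at most
$$\sum_{k=1}^{2K}(nM)^k(k+1)^{-M/4}\le\sum_{k\ge1}n^{3k}n^{-5k}\le1/n .\qquad\square$$

Given $n$ candidates, exhaustive search then recovers $x$ in $n^{K+O(1)}$ operations.

**Prefix search:** We can apply either fountain to a few bits of the index at a time. Fix a chunk length $b$ and put $R=\lceil(\log_2N)/b\rceil$. Embed $\{1,\dots,N\}$ in the field with $2^{Rb}$ elements, and add a uniform non-zero field element $\alpha$ to the seed. Let $\pi_s(i)$ be the first $sb$ bits of $\alpha i$.

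The *folded signal* at stage $s$ has the entry $\sum_{i:\pi_s(i)=z}x_i$ at $z\in\{0,1\}^{sb}$. It is $K$-sparse, and each of its subset sums is a subset sum of $x$. Give every stage its own independent copy of the chosen fountain. To form a packet, choose $s\in\{1,\dots,R\}$ uniformly and measure the folded signal at that stage.

Given $K$, the decoder starts at the least stage $s_0$ with $2^{s_0b}\ge K^4$, or at $s_0=R$ if there is none. Two indices collide under $\pi_s$ with probability at most $2^{-sb}$, and never under $\pi_R$. Hence $\pi_{s_0}$ is injective on $S$ except with probability $2^{-b/2}$. In that case, the support at every stage $s\ge s_0$ is exactly $\pi_s(S)$.

At stage $s_0$ all strings are candidates. At each later stage, the candidates are the extensions of the support just recovered. Every list has at most
$$n=K^42^b$$
elements. The correct lists depend only on $x$ and $\alpha$, so Theorem 1 or Lemma 3 applies to each stage. Stage $R$ yields $x$ after the indices are multiplied by $\alpha^{-1}$.

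We can now prove the main result.

**Theorem 2:** For every $\gamma>0$ there is a constant $C$ such that, for all sufficiently large $N$, there are a fountain and a receiver, depending only on $N$ and $\gamma$, with the following property. Let $2\le K\le N$, and fix any $x\in\mathbb R^N$ with at most $K$ non-zero entries. With probability at least $1-1/\log N$, the receiver halts with output $x$ after $O(K^7N^\gamma)$ operations and at most $CK\log N/\log K$ packets. If $K\ge(\log N)^C$, then the bound on the number of packets improves to
$$(2+\gamma)\frac{K\log N}{\log K}+CK .$$

*Proof:* Take $\epsilon\le\min\{\gamma,1\}/100$ and write $\ell=\log N$. Put
$$H_1=\lceil\ell/\epsilon\rceil,\quad K_1=(H_1/\epsilon)^{4/\epsilon},\quad H_2=\lceil(\log K_1)/\epsilon\rceil,\quad K_2=(H_2/\epsilon)^{4/\epsilon}.$$
Each packet is drawn from one of four components, with the probabilities shown.

| Component | Probability | Fountain | Chunk length $b$ | Used for |
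|---|---|---|---|---|
| 1 | $1-3\epsilon$ | graded, $H_1$ | $\lceil\epsilon\log_2N\rceil$ | $K_1\le K\le N$ |
| 2 | $\epsilon$ | graded, $H_2$ | $\lceil\epsilon\log_2N\rceil$ | $K_2\le K<K_1$ |
| 3 | $\epsilon$ | plain | $\lceil\sqrt\ell\rceil$ | $2\le K<K_2$ |
| 4 | $\epsilon$ | plain | no folding | checking |

For large $N$, assumption (1) holds throughout the ranges of components 1 and 2. Let $\mathcal D_K$ be the prefix search decoder that uses the component assigned to $K$.

**Packets:** Suppose that this component has probability $\lambda$ and that each of its stages needs $M'$ packets. Note that $M'\ge\log n\ge b\log 2$. By the Chernoff bound, $\lceil(1+\epsilon)RM'/\lambda\rceil$ packets supply all stages, except with probability $Re^{-cb}$.

For components 1 and 2 we have $R\le1/\epsilon$ and $R\log n\le\ell+O(\log K)$. By Theorem 1, the count for component 1 is at most
$$(2+90\epsilon)K\ell/\log K+O(K),$$
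and the count for component 2 is $O(K\ell/\log K)$. For component 3 we have $K\le(\log\ell)^{O(1)}$, so $R\log n=O(\ell)$. By Lemma 3, its count is also $O(K\ell/\log K)$.

Let $M(K)$ be the resulting packet budget. By enlarging the implied constants, we ensure that $M(K)$ packets include at least $\lceil2\log_2N\rceil$ from component 4, except with probability $1/N$. This does not affect the leading term for component 1, since there $K\ge\ell^2$.

**Reliability and cost of $\mathcal D_K$:** For components 1 and 2, the failure probability is at most
$$2^{-b/2}+R\big(e^{-cb}+n^{-\epsilon}+e^{-\sqrt K}\big).$$
This is $o(1/\ell)$, because $\sqrt{K_2}\ge(\log\ell)^2$. For component 3 it is at most $2^{-b/2}+R(e^{-cb}+1/n)=o(1/\ell)$.

On every input, $\mathcal D_K$ uses at most $K^6N^{\epsilon+o(1)}$ operations. For component 3 this follows from $n^{K+O(1)}=N^{o(1)}$.

**Stopping:** For each $k\in\{2,\dots,N\}$, the receiver runs $\mathcal D_k$ when $M(k)$ packets have arrived. It tests each output against the first $\lceil2\log_2N\rceil$ packets of component 4, once these are available. It halts at the first output that agrees with all of them.

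The outputs are independent of the entries of the checking rows. A wrong output agrees with each checking row with probability at most $1/2$. Thus a wrong output is ever accepted with probability at most $N\cdot N^{-2}$. Except with probability $o(1/\ell)$, the receiver therefore halts with $x$ by packet $M(K)$.

By that time it has run only decoders with $k\le M(k)\le M(K)=O(K\ell)$. Their total cost is $K^7N^{\epsilon+o(1)}=O(K^7N^\gamma)$. Finally, choose $C$ to exceed the implied constants and to satisfy $(\log N)^C\ge K_1$. □

## V. Converse

The following bound is essentially classical [8, 9]. We prove the form that we need.

**Theorem 3:** Suppose that a random $M\times N$ 0/1 matrix $\Phi$ and a decoder recover each fixed $K$-sparse real signal from $y=\Phi x$ with probability at least $1/2$. Both may depend on $K$. Then
$$M\ge\max\left\{K,\ \frac{2K\log(N/K)-3}{\log(64K)}\right\}.$$

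*Proof:* We draw $x$ at random and bound the success probability for every fixed matrix and deterministic decoder.

First, let $x$ be uniform on $\{1,\dots,P\}^K$ on a fixed support. Then $y$ takes at most $(KP+1)^M$ values, so the success probability is at most $(KP+1)^M/P^K$. Letting $P\to\infty$ gives $M\ge K$.

Next, let $x$ be the indicator of a uniform $K$-subset. Each $y_j$ is hypergeometric, with variance at most $K/4$. By Markov's inequality, $\|y-\mathbb Ey\|^2\le MK$ with probability at least $3/4$. The number of integer points in this ball is at most
$$e^M\prod_{j=1}^M\sum_{z\in\mathbb Z}e^{-(z-\mathbb Ey_j)^2/K}\le\big(e(1+\sqrt{\pi K})\big)^M\le(64K)^{M/2}.$$
Hence $1/2\le1/4+(64K)^{M/2}/\binom NK$. The second bound follows from $\binom NK\ge(N/K)^K$. □

A receiver that halts within $M$ packets defines a scheme with $M$ rows. Using the first bound for $K>\sqrt N$ and the second otherwise, we obtain the following.

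**Corollary 1:** The number of packets in Theorem 2 is within a constant factor of the minimum over all non-adaptive 0/1 schemes, for every $2\le K\le N$. If $K\ge(\log N)^C$ and $K=N^{o(1)}$, then it is within a factor $1+\gamma/2+o(1)$ of that minimum.

## VI. Discussion

The fountain can also distribute signals that are not sparse. Suppose that each peer in a network holds its own outdated copy $x'$ of $x$, fixed independently of the seed and rows. A peer subtracts $\langle\phi,x'\rangle$ from each packet and decodes $x-x'$. One stream then serves all peers without feedback. With high probability, a given peer finishes after an order-optimal number of packets for its own number of outdated entries.

These gains have costs. Our rows are much denser than those of sudocodes, and the decoding time is polynomial rather than nearly linear in $K$. The constants are large, and we make no claim about practical block lengths. The guarantee holds for each fixed signal, with noiseless sums and exact arithmetic. The proofs assume shared access to truly random choices, and we have not analyzed their replacement by short seeds.

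Two questions remain open. The first is to find the best leading constant for a fountain that is independent of $K$, both when $K=N^\theta$ and when $K$ is below $(\log N)^C$. The second is whether such a fountain can attain the optimal order with $K(\log N)^{O(1)}$ decoding operations.
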